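# The Trade-off Between Systematic and Statistical Error in Correlation Integrals of Noninteger Dimension

Claude

*Autonomous unpublished manuscript*

Least squares estimates of the correlation dimension $\nu$ are subject to two errors. A systematic error comes from the wandering of the intercept $\log(C(r)/r^\nu)$, and a statistical error comes from the variation of the mass of a ball with its center. We show that for noninteger $\nu$ the two cannot be made small together, and we determine the order of the best compromise. We work with Euclidean balls in $\mathbb R^N$ and independent observations. Among distributions whose intercept has asymptotic amplitude less than $A$, we minimize the relative variance of the mass of a random ball, averaged over $\log r$. For fixed $N$ and $\nu$ and large $A$, the infimum is of order $1/A$ if $N-1<\nu<N$, and decays exponentially in $A$ if $\nu<N-1$. When $N\ge\lfloor\nu\rfloor+4$ and $A\ge10(\nu+1)$, its negative logarithm equals $(N-\lfloor\nu\rfloor)A/\operatorname{dist}(\nu,\mathbb Z)$ up to absolute constant factors.

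**KEY WORDS:** Correlation dimension; wandering intercept; lacunarity; statistical error; uniformly distributed measures.

## 1. INTRODUCTION

Since the work of Grassberger and Procaccia [6], the correlation dimension $\nu$ of a distribution has usually been estimated by regressing the logarithm of the empirical correlation integral on $\log r$. Cutler [4] separated the error of this procedure into two parts. The systematic part is caused by the *wandering intercept*, the failure of $C(r)/r^\nu$ to settle down as $r\to0$. The statistical part, whose asymptotic theory is due to Denker and Keller [5], is governed for independent observations by the variance of the mass in a randomly centered ball.

Each error has its own literature. Oscillations of the intercept were discussed by Badii and Politi [2] and Theiler [14]. Theiler [15] also pointed out that in exceptional, homogeneous cases the statistical error is of order $1/n$ rather than $1/\sqrt n$. For the uniform distribution on a cube, both the wandering and the relative variance disappear as $r\to0$. In this paper we ask how closely a distribution of noninteger dimension can imitate this behavior.

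The closest results come from geometric measure theory. Marstrand [10] proved that ball masses cannot be asymptotic to positive multiples of a noninteger power of the radius on a set of positive measure. Kirchheim and Preiss [8] proved that a measure has integer dimension if the mass of a ball centered on its support depends only on the radius. Chousionis, Prat, and Tolsa [3, Proposition 2.1] obtained, by compactness, a mean square lower bound for the departure of ball masses from a noninteger power law over a finite range of radii. Their bound combines the deterministic and random parts of this departure, so it does not show how far one part can be reduced at the expense of the other.

In Section 2 we define the least possible statistical error for a given amplitude $A$ of the intercept and state its order for large $A$. There are two regimes. If $\nu$ is within 1 of the ambient dimension $N$, the least variance decreases only like $1/A$. Otherwise it decreases exponentially. For $N\ge\lfloor\nu\rfloor+4$ and $A\ge10(\nu+1)$ we find the exponent up to absolute factors, simultaneously in $A$, $N$, and $\nu$.

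Section 3 contains the lower bounds, which require no self-similarity and no underlying dynamics. In Section 4 we construct distributions that attain these orders. The main geometric argument is given in Appendix A.

## 2. THE TWO ERRORS AND THE TRADE-OFF BETWEEN THEM

Let $m$ be a Borel probability measure on $\mathbb R^N$ and let $X$ have distribution $m$. With $B(x,r)$ the closed Euclidean ball, put

$$V_r(x)=m(B(x,r)),\qquad C(r)=E\,V_r(X),\qquad U_r(x)=V_r(x)/C(r).$$

Throughout, $\nu\in(0,N)$ is not an integer, and

$$k=\lfloor\nu\rfloor,\qquad\theta=\nu-k,\qquad\delta=\min(\theta,1-\theta).$$

The *intercept* is $\alpha(r)=\log(C(r)/r^\nu)$. Its *amplitude* is

$$\mathcal A(m)=\limsup_{r\to0}\alpha(r)-\liminf_{r\to0}\alpha(r),\tag{2.1}$$

taken to be infinite if $\alpha$ is unbounded near 0. A distribution with finite amplitude has correlation dimension $\nu$. The slope computed from two radii $r<R$ has systematic error $(\alpha(R)-\alpha(r))/\log(R/r)$.

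Let $C_n(r)$ be the proportion of pairs within distance $r$ among $n$ independent observations from $m$. For fixed radii, the variables $n^{1/2}(\log C_n(r)-\log C(r))$ are asymptotically Gaussian with covariances $4\operatorname{Cov}(U_r(X),U_{r'}(X))$; see [4, Section 3.2]. We therefore measure the statistical error by

$$w(r)=\operatorname{Var}U_r(X),\qquad \bar w(m)=\liminf_{\rho\to0}\frac1{\log(1/\rho)}\int_\rho^1w(r)\,\frac{dr}r.\tag{2.2}$$

In the notation of [4], $w(r)=\tau(r,r)/C(r)^2$. The quantity we wish to determine is

$$w^*(A)=w^*(N,\nu,A)=\inf\{\bar w(m)\mid\mathcal A(m)<A\}.\tag{2.3}$$

**Theorem 2.1.** Let $\nu\in(0,N)$ be a noninteger. There are positive constants $c_1,c_2,A_0$, depending only on $N$ and $\nu$, for which the following hold.

(a) If $\nu>N-1$, then $c_1/A\le w^*(A)\le c_2/A$ for all $A\ge A_0$.

(b) If $\nu<N-1$, then $e^{-c_2A}\le w^*(A)\le e^{-c_1A}$ for all $A\ge A_0$.

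(c) If $N\ge k+4$ and $A\ge10(\nu+1)$, then

$$\frac1{20}\,\frac{(N-k)A}{\delta}\ \le\ \log\frac1{w^*(A)}\ \le\ 1240\,\frac{(N-k)A}{\delta}.$$

The proof is completed at the end of Section 4. It applies equally if the lower limit in (2.2) is replaced by an upper limit.

We will use the elementary inequality

$$C(2r)\le c_N\,C(r),\tag{2.4}$$

valid for every $m$. To see it, partition $\mathbb R^N$ into cubes $Q$ of diameter $r$, so that $\sum m(Q)^2\le C(r)$. Each cube lies within distance $2r$ of at most $c_N$ cubes, and $2m(Q)m(Q')\le m(Q)^2+m(Q')^2$. Hence $C(2r)\le c_N\sum m(Q)^2$.

## 3. LOWER BOUNDS FOR THE STATISTICAL ERROR

### 3.1. An Explicit Bound in Every Noninteger Dimension

Given $A\ge0$, define

$$K=\delta^{-1}\exp\!\big(A/\delta+10(\nu+1)\big),\qquad J=N-k+1,\qquad\varepsilon=K^{-124J},\qquad T=\log(1/\varepsilon).\tag{3.1}$$

Our first bound concerns a single finite range of radii. It persists even after correcting for an arbitrary local density $g$.

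**Theorem 3.1.** Let $\nu\in(0,N)$ be a noninteger, and suppose $\alpha$ varies by at most $A$ on $[\varepsilon R,R]$. Then, for every real Borel function $g$,

$$E\int_{\varepsilon R}^R|U_r(X)-g(X)|\,\frac{dr}r\ge\frac{\varepsilon^2}4.\tag{3.2}$$

In particular:

(a) $T^{-1}\int_{\varepsilon R}^Rw(r)\,dr/r\ge\varepsilon^5$.

(b) For some $r\in[\varepsilon R,R)$, the normalized asymptotic variance $4\operatorname{Var}(U_r(X)-U_R(X))/\log^2(R/r)$ of the slope computed from $r$ and $R$ is at least $\varepsilon^5$.

The theorem rests on a local statement: the points at which ball masses follow a common profile cannot carry almost all of the mass of a ball. Its proof is in Appendix A.

**Proposition 3.2.** Let $h$ be a Borel function with $r^\nu\le h(r)\le e^Ar^\nu$ on $[\varepsilon,1]$. Let $G$ be the set of points $x$ for which there is a number $\gamma=\gamma(x)>0$ with

$$\int_\varepsilon^1\left|\frac{V_r(x)}{\gamma h(r)}-1\right|\frac{dr}r<\varepsilon.\tag{3.3}$$

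Then $m(B(x,r)\setminus G)\ge\varepsilon V_r(x)$ for all $x\in G$ and $e^{-2}\le r\le e^{-1}$.

The set $G$ is Borel, since rational values of $\gamma$ suffice in (3.3).

*Proof of Theorem 3.1.* By dilation we may take $R=1$. Apply the proposition with $h$ a suitable constant multiple of $C$, and put $\mathcal E(x)=\int_\varepsilon^1|U_r(x)-g(x)|\,dr/r$.

If $x\notin G$, then $\mathcal E(x)\ge\varepsilon g(x)$. Consequently

$$\int_{e^{-2}}^{e^{-1}}U_r(x)\,\frac{dr}r\le g(x)+\mathcal E(x)\le\frac{2\mathcal E(x)}\varepsilon\qquad(x\notin G).\tag{3.4}$$

For $e^{-2}\le r\le e^{-1}$, Fubini's theorem and the proposition give

$$\int_{G^c}V_r\,dm\ \ge\ \int_Gm(B(x,r)\setminus G)\,m(dx)\ \ge\ \varepsilon\int_GV_r\,dm.$$

Since $\int U_r\,dm=1$, it follows that $\int_{G^c}U_r\,dm\ge\varepsilon/2$. Integrating (3.4) over $G^c$ now yields (3.2).

By the Cauchy–Schwarz inequality and the bound $16T^4\le e^T$,

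$$\frac1T\int_\varepsilon^1E\big(U_r(X)-g(X)\big)^2\,\frac{dr}r\ge\frac{\varepsilon^4}{16T^2}\ge T^2\varepsilon^5.$$

The choice $g=1$ gives (a), and the choice $g=U_1$ gives (b). ∎

If $\mathcal A(m)<A$, the hypothesis of Theorem 3.1 holds for all small $R$. Applying (a) to consecutive ranges of radii, we obtain

$$w^*(A)\ge\exp\Big\{-620\,(N-k+1)\Big(\frac A\delta+\log\frac1\delta+10(\nu+1)\Big)\Big\}.\tag{3.5}$$

### 3.2. Dimensions Between $N-1$ and $N$

In this range, which includes every noninteger dimension on the line, a much stronger bound holds.

**Theorem 3.3.** Let $N-1<\nu<N$. There is a constant $c>0$, depending only on $N$ and $\nu$, such that $\bar w(m)\ge c/(1+A)$ whenever $\mathcal A(m)<A$.

A nonzero Radon measure $\mu$ on $\mathbb R^N$ is *uniformly distributed* if, for each $r>0$, the mass $\mu(B(y,r))$ is the same for all $y$ in its support. We use the structure theorem of Kirchheim and Preiss [8]. It states that the support of such a measure is a real analytic variety. Moreover, for some integer $s\in\{0,\dots,N\}$, the support is an $s$-dimensional analytic submanifold near $\mu$-almost every point, and $\mu$ is a constant multiple of $s$-dimensional Hausdorff measure on it. Thus there are only two possibilities:

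$$\mu\text{ is a multiple of Lebesgue measure,}\quad\text{or}\quad\mu(B(y,r))\sim c\,r^s\text{ as }r\to0,\text{ with }c>0,\ s\le N-1.\tag{3.6}$$

Fix numbers $\nu_1,\nu_2$ with $N-1<\nu_1<\nu<\nu_2<N$. Call a radius $R$ *sparse* if $C(R/2)\ge2^{-\nu_2}C(R)$. The next lemma shows that sparseness persists to smaller radii as long as the variance stays small. Its proof is a blow-up argument of the kind used in [3].

**Lemma 3.4.** There is an integer $q\ge2$, depending only on $N,\nu_1,\nu_2$, with the following property. If $R$ is sparse and $\int_{R/q}^{qR}w(r)\,dr/r<1/q$, then there is a sparse $R'\in[R/q,R/2]$ with $C(R')\ge(R'/R)^{\nu_1}C(R)$.

*Proof.* Otherwise there is, for each $q$, a counterexample $m_q$ with $R=1$. Let $C^{(q)}$ be its correlation integral. By (2.4) and Helly's selection theorem, along a subsequence the functions $C^{(q)}(r)/C^{(q)}(1)$ converge pointwise to a nondecreasing function $h:(0,\infty)\to(0,\infty)$. We have $h(1)=1$ and $h(1/2)\ge2^{-\nu_2}$.

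Let $Z_q$ be the set of $y$ for which $\int_{1/q}^q(U_r(y)-1)^2\,dr/r>q^{-1/2}$, with $U_r$ computed from $m_q$. Markov's inequality gives $m_q(Z_q)\le q^{-1/2}$. We now apply the weak type inequality for the centered maximal function [11, Theorem 2.19]. For large $q$ it provides a point outside $Z_q$, which we translate to the origin, such that

$$m_q(Z_q\cap B(0,r))\le q^{-1/4}\,m_q(B(0,r))\qquad\text{for all }r>0.\tag{3.7}$$

Put $\mu_q=m_q/C^{(q)}(1)$. For any points $y_q\notin Z_q$, the functions $r\mapsto\mu_q(B(y_q,r))$ converge to $h$ in measure on compact subintervals of $(0,\infty)$. Being monotone, they converge at each continuity point of $h$. Taking $y_q=0$, we see that a subsequence of the $\mu_q$ converges vaguely to a nonzero Radon measure $\mu$.

By (3.7), every $y$ in the support of $\mu$ is a limit of points $y_q\notin Z_q$. Hence $h(r')\le\mu(B(y,r))\le h(r'')$ whenever $r'<r<r''$ and $r',r''$ are continuity points of $h$. By right continuity, $\mu(B(y,r))=h(r+)$ for all $r$. So $\mu$ is uniformly distributed.

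The first alternative in (3.6) would give $h(r)=r^N$, contrary to $h(1/2)\ge2^{-\nu_2}$. Therefore $h(r)\sim cr^s$ with $s\le N-1$. For a sufficiently small $t<1/2$ we then have $h(t)>t^{\nu_1}$ and $h(t/2)>2^{-\nu_2}h(t)$. The radius $R'=t$ thus satisfies the conclusion of the lemma for $m_q$ when $q$ is large, a contradiction. ∎

*Proof of Theorem 3.3.* Choose $R_0$ so that $\alpha$ varies by at most $A$ on $(0,R_0]$, and let $R\le R_0$. Halving a radius that is not sparse lowers $\alpha$ by more than $(\nu_2-\nu)\log2$. Starting from $R$, we therefore reach a sparse radius after at most $A/((\nu_2-\nu)\log2)$ halvings.

From there, apply Lemma 3.4 repeatedly for as long as its variance hypothesis holds. Each application divides the radius by at most $q$ and raises $\alpha$ by at least $(\nu-\nu_1)\log2$. The process must stop after at most $A/((\nu-\nu_1)\log2)$ applications. It stops at a radius $R''\in[e^{-c_3A}R,R]$ for which

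$$\int_{R''/q}^{qR''}w(r)\,\frac{dr}r\ge\frac1q,$$

where $c_3$ depends only on $N$ and $\nu$. Hence every range of sufficiently small radii of logarithmic length $c_3A+2\log q$ contributes at least $1/q$ to the integral in (2.2). ∎

## 4. DISTRIBUTIONS WITH SMALL STATISTICAL ERROR

Both of our examples are products of a self-similar Cantor distribution of dimension $\theta$ with the uniform distribution on $[0,1]^k$. The second factor is absent when $k=0$. For $A\ge5$ set

$$M=\big\lfloor e^{(A-4)/(1-\theta)}\big\rfloor\ge2,\qquad\lambda=M^{-1/\theta}\le1/M.$$

Since $\log M\ge(A-5)/(1-\theta)$ and $\theta(1-\theta)\le\delta$, we have

$$(1-\theta)\log M+4\le A,\qquad\log(1/\lambda)\ge(A-5)/\delta.\tag{4.1}$$

**Example 4.1. Polygons of Polygons.** Suppose $\nu<N-1$, so that $d=\lfloor(N-k)/2\rfloor\ge1$. We replace each vertex of a regular $M$-gon by a smaller $M$-gon, and repeat. If every generation had its own orthogonal plane, the result would be exactly homogeneous, as in the familiar Cantor examples in Hilbert space (compare [13]). Here we have only $d$ planes, and we reuse them cyclically, as in Assouad's embedding theorem [1].

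Put $\xi=2M\lambda^d$ and assume that

$$8(\nu+1)\xi\le1.\tag{4.2}$$

Let $\omega=(\omega_0,\omega_1,\dots)$ be a sequence of independent, uniformly chosen $M$th roots of unity. With $e_0,\dots,e_{d-1}$ the standard basis of $\mathbb C^d$, define

$$\Pi(\omega)=\sum_{j\ge0}\lambda^j\omega_j\,e_{j\bmod d},\qquad\ell(\omega,\omega')^2=\sum_{j\ge0}\lambda^{2j}|\omega_j-\omega_j'|^2.$$

Let $m$ be the law of $(Z,\Pi(\omega))\in\mathbb R^k\times\mathbb C^d\subseteq\mathbb R^N$, where $Z$ is uniform on $[0,1]^k$ and independent of $\omega$. We claim that

$$\mathcal A(m)<A,\qquad\bar w(m)\le440\,\nu\,\lambda^{\,d-1+(1-\theta)^2}.\tag{4.3}$$

We first compare Euclidean distance with $\ell$. Recall that $|e^{2\pi il/M}-1|\ge4|l|/M$ for $|l|\le M/2$. If $\omega$ and $\omega'$ first differ at index $i$, then $\ell(\omega,\omega')\ge4\lambda^i/M$. The terms of $\Pi(\omega)-\Pi(\omega')$ with $i\le j<i+d$ are orthogonal, and the later terms have total length at most $4\lambda^{i+d}$. Hence $|\Pi(\omega)-\Pi(\omega')|$ differs from $\ell(\omega,\omega')$ by at most $8\lambda^{i+d}\le\xi\,\ell(\omega,\omega')$. It follows that

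$$e^{-2\xi}\,\ell(\omega,\omega')\le|\Pi(\omega)-\Pi(\omega')|\le e^{2\xi}\,\ell(\omega,\omega').\tag{4.4}$$

The metric $\ell$ is invariant under coordinatewise multiplication by $M$th roots of unity. So the probability $f(r)$ of an $\ell$-ball of radius $r$ does not depend on its center, which we take to be $(1,1,\dots)$. For $\lambda<t\le1$, counting roots of unity gives

$$M^{\theta-1}(t/2\pi)^\theta\le\max(1/M,\,t/2\pi)\le P(|\omega_0-1|\le t)\le\max(1/M,\,t)\le t^\theta.$$

Write $r=t\lambda^i$ with $i\ge0$, and consider the event that $\omega_0=\dots=\omega_{i-1}=1$ and $|\omega_i-1|\le t$. This event contains the $\ell$-ball of radius $r$ and is contained in the $\ell$-ball of radius $5r$. Since $M^{-i}=\lambda^{i\theta}$ and $10\pi<32$, we obtain

$$M^{\theta-1}/32\le f(r)/r^\theta\le1\qquad(0<r\le1).$$

Put $h(r)=\int_{|z|\le r}f\big(\sqrt{r^2-|z|^2}\big)\,dz$, the integral being over $\mathbb R^k$, with $h=f$ if $k=0$. Then $\log(h(r)/r^\nu)$ varies by at most $(1-\theta)\log M+\log32$ on $(0,1]$.

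By (4.4), $V_r(x)\le h(e^{2\xi}r)$ on the support of $m$. Also $V_r(x)\ge h(e^{-2\xi}r)$, unless the first coordinate of $x$ is within $r$ of the boundary of the cube. For small $r$, therefore,

$$(1-2kr)\,h(e^{-2\xi}r)\le C(r)\le h(e^{2\xi}r).$$

With (4.1) and (4.2) this gives $\mathcal A(m)\le(1-\theta)\log M+\log32+4\xi\nu<A$.

Finally, let $\Delta(r)=\log\big(h(e^{2\xi}r)/h(e^{-2\xi}r)\big)$. Since $E\,V_r(X)^2\le h(e^{2\xi}r)\,C(r)$, we have

$$1+w(r)\le\frac{e^{\Delta(r)}}{1-2kr}.$$

For small $r$ we have $0\le\Delta\le(1-\theta)\log M+4$, so $e^\Delta-1\le e^4M^{1-\theta}\Delta$. The function $\Delta-4\xi\nu$ is a difference of two translates of a bounded function of $\log r$, so its logarithmic averages tend to 0. Hence

$$\bar w(m)\le4\xi\nu\,e^4M^{1-\theta}=8e^4\,\nu\,\lambda^{d-\theta(2-\theta)},$$

which proves (4.3).

**Example 4.2. Equally Spaced Blocks.** Suppose $\nu>N-1$, so that $k=N-1$. There is now no room for polygons, and we use rows of points instead. The ends of each row produce a bounded amount of variance in each generation.

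Take $A$ so large that $\lambda\le1/(4M)$. Let $\kappa$ be the law of $\sum_{j\ge0}\lambda^ja_j/M$, where the $a_j$ are independent and uniform on $\{0,\dots,M-1\}$. It consists of $M$ scaled copies of itself, lying in the intervals $[l/M,\,l/M+\lambda]$. For $i\ge1$ the blocks of generation $i$ are at least $3\lambda^i$ apart. Consequently $C_\kappa(r)/r^\theta$ and $w_\kappa(r)$ are unchanged when $r\le1$ is replaced by $\lambda r$. It suffices to consider radii $t\in[\lambda,1]$ and centers $x$ in the support.

If $t\le1/(2M)$, then $\kappa(B(x,t))=1/M$, so $w_\kappa(t)=0$.

Suppose $t\ge1/(2M)$. The distribution function of $\kappa$ is within $1/M$ of the uniform one on $[0,1]$. Hence

$$t/3\le\max(1/M,\,t-2/M)\le\kappa(B(x,t))\le2t+2/M\le6t.$$

Moreover $|\kappa(B(x,t))-2t|\le2/M$ when $t\le x\le1-t$, and the remaining centers have probability at most $6t$. The variance of the ball mass is thus at most $4M^{-2}+96t^3$, and $w_\kappa(t)\le36(Mt)^{-2}+864t$.

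Combining the two ranges, we have

$$M^{\theta-1}/6\le C_\kappa(r)/r^\theta\le6\quad(r\le1),\qquad\int_\lambda^1w_\kappa(t)\,\frac{dt}t\le936.\tag{4.5}$$

Let $m$ be the product of the uniform distribution on $[0,1]^k$ with $\kappa$. Put $\sigma=\sqrt{1-|z|^2}$, where $z$ is uniform in the unit ball of $\mathbb R^k$, and write $E_\sigma$ for the average over $z$. At a point with last coordinate $x$, the mass $V_r$ is at most

$$c\,r^k\,E_\sigma\,\kappa(B(x,\sigma r)),\tag{4.6}$$

where $c$ is the volume of that unit ball. Equality holds outside an event of probability at most $2kr$ that is independent of $x$. By (4.5) and (4.1), it follows that $\mathcal A(m)\le(1-\theta)\log M+\log36<A$.

By Jensen's inequality, the variance of the average in (4.6) is at most $C_\kappa(r)^2E_\sigma w_\kappa(\sigma r)$. Its mean is at least $P(\sigma\ge1/2)\,C_\kappa(r/2)$. Applying (2.4) to $\kappa$, we find a constant $c'$, depending only on $N$, such that for small $r$

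$$1+w(r)\le\frac{1+c'E_\sigma w_\kappa(\sigma r)}{(1-2kr)^2}.$$

For each $\sigma$, the integral of $w_\kappa(\sigma r)\,dr/r$ over one period is at most 936. Therefore

$$\bar w(m)\le\frac{936\,c'}{\log(1/\lambda)}\le\frac{936\,c'\,\delta}{A-5}.\tag{4.7}$$

*Proof of Theorem 2.1.* Part (a) follows from Theorem 3.3 and (4.7).

For (b), note that $\xi=2\lambda^{d-\theta}\to0$ as $A\to\infty$, so (4.2) holds for large $A$. The result then follows from (3.5), (4.1), and (4.3).

Now assume the hypotheses of (c). Then $d\ge2$ and $\log(1/\lambda)\ge A/(2\delta)\ge10(\nu+1)$. Thus $\xi\le2\lambda$ satisfies (4.2), and $440\nu\le e^{5(\nu+1)}\le\lambda^{-1/2}$. By (4.3), $w^*(A)\le\lambda^{d-3/2}$. Since $d-3/2\ge(N-k)/10$, this is the left inequality in (c).

For the right inequality, use (3.5) together with $N-k+1\le\frac54(N-k)$ and $\log(1/\delta)+10(\nu+1)\le\frac35A/\delta$. ∎

## 5. CONCLUDING REMARKS

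The two errors identified in [4] constrain one another whenever the dimension is not an integer. On the line, and more generally for $N-1<\nu<N$, the product $(1+A)\bar w$ is bounded away from zero. With at least one further dimension available, a large amplitude allows an exponentially small variance, and no faster decay is possible.

The statistical interpretation of these results concerns the leading term of the variance for independent observations at fixed radii. We have not treated the serial covariance terms that arise along an orbit, and we make no claim about estimators that are not based on the correlation integral.

Two questions remain. The absolute constants in Theorem 2.1(c) are far apart, and we do not know whether $A^{-1}\log w^*(A)$ converges as $A\to\infty$ when $\nu<N-1$. Our lower bounds also use the Euclidean structure in an essential way, and it would be of interest to determine the trade-off for the maximum norm.

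## APPENDIX A. PROOF OF PROPOSITION 3.2

The argument studies the displacement $b_r(x)$ of a weighted center of mass of $B(x,r)$ from $x$. If ball masses are nearly the same at neighboring points, this vector is nearly normal to the distribution at all smaller scales (Lemma A.1). Because $\nu$ is not an integer, it cannot remain small over a long range of scales (Lemma A.3). Each such range therefore supplies a new normal direction, and eventually $\mathbb R^N$ has no room for them (Lemma A.4).

The use of first and second moments goes back to Preiss [13] and Kowalski and Preiss [9]. The expansion leading to (A.10) is an approximate form of a formula of Mattila and Preiss [12] for symmetric measures; see also [7, Lemma 4.2].

Put $D=4e^{A+4\nu}$ and $I=[\varepsilon^{1/2},\varepsilon^{1/4}]$. From (3.1) we have

$$K\ge2700D^2,\qquad(k+1)/K<\delta/2,\qquad\delta\log K\ge A+10\delta,\qquad\varepsilon^{1/4}\le K^{-62}.\tag{A.1}$$

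Let $x\in G$ and $e\varepsilon\le r\le1/e$. By (3.3), each of the intervals $[r/e,r]$ and $[r,er]$ contains a radius $u$ with $|V_u(x)/(\gamma(x)h(u))-1|\le1/2$. Monotonicity of $V_r$ in $r$ gives

$$\tfrac12e^{-\nu}\gamma(x)r^\nu\le V_r(x)\le2e^{A+\nu}\gamma(x)r^\nu,\tag{A.2}$$

and hence

$$V_{r'}(x)\le D\,V_r(x)\qquad\text{if }e\varepsilon\le r\le r'\le\min(e^2r,\,1/e).\tag{A.3}$$

Write $\varphi=\varphi_{x,r}(y)=(1-|y-x|^2/r^2)_+$. For $p=3,4$ and any $x$, let $F_p(x,r)=\int\varphi^p\,dm$. For $x\in G$ and $r\in I$ define

$$b_r(x)=\frac8{rV_r(x)}\int\varphi^3\,(y-x)\,m(dy),\qquad S_r(x)=\frac6{r^2F_3(x,r)}\int\varphi^2\,(y-x)(y-x)^{\mathsf T}\,m(dy).\tag{A.4}$$

Thus $|b_r|\le8$, and $S_r$ is nonnegative definite. Differentiation under the integral sign gives

$$\nabla F_4=\frac{V_r}r\,b_r,\qquad\nabla^2F_4=\frac{8F_3}{r^2}\,(S_r-\mathrm{Id}),\qquad\operatorname{tr}S_r=\frac{\partial\log F_3}{\partial\log r}.\tag{A.5}$$

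The function $(1-|z|^2)_+^4$ is of class $C^3$. In any dimension, its first three derivatives have operator norms at most $a_1=8$, $a_2=56$, and $a_3=336$. Therefore

$$\|\nabla^iF_4(y,r)\|\le a_i\,r^{-i}\,V_{2r}(x)\qquad(|y-x|\le r,\ i=1,2,3).\tag{A.6}$$

Since $(3/4)^4>1/4$, we also have

$$F_p(x,r)\ge\tfrac14V_{r/2}(x)\ge\frac{V_{2r}(x)}{4D}\qquad(x\in G,\ \varepsilon^{1/2}\le r\le e^{-2}).\tag{A.7}$$

**Lemma A.1.** Let $x\in G$.

(a) Every interval $[K^{-2}t,t]\subseteq I$ contains a radius $r$ with $|\operatorname{tr}S_r(x)-\nu|\le\delta/2$.

(b) If $\rho\le r$ both lie in $I$ and $y\in G\cap B(x,\rho)$, then $\gamma(y)\le2\gamma(x)$ and

$$|b_r(x)\cdot(y-x)|\le K\rho^2/r.\tag{A.8}$$

*Proof.* Put $\psi_p(t)=2pt^2(1-t^2)^{p-1}\le8t^2$ for $0\le t\le1$. Then

$$F_p(x,r)=\int_0^rV_u(x)\,\psi_p(u/r)\,\frac{du}u.$$

Extend $h$ by $h(u)=u^\nu$ for $u<\varepsilon$, and let $H_p(r)$ be the same integral with $h(u)$ in place of $V_u(x)$. Then $\beta_pr^\nu\le H_p(r)\le e^A\beta_pr^\nu$, where

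$$\beta_p=\int_0^1t^{\nu-1}\psi_p(t)\,dt\ge2^{-\nu}(3/4)^4\ge e^{-\nu}/4.$$

Let $\varepsilon^{1/2}\le r\le e^{-2}$. By (3.3), the radii $u\ge\varepsilon$ contribute at most $8e^A\gamma r^\nu\varepsilon$ to $|F_p-\gamma H_p|$. By (A.2), the radii $u<\varepsilon$ contribute at most $2e^{A+\nu}\gamma r^\nu\cdot4\varepsilon^2/r^2$. Hence $|F_p/(\gamma H_p)-1|\le16D\varepsilon$, and

$$\big|\log F_p(x,r)-\log(\gamma(x)H_p(r))\big|\le32D\varepsilon.\tag{A.9}$$

It follows that $\log F_3(x,t)-\log F_3(x,K^{-2}t)$ differs from $2\nu\log K$ by at most $A+64D\varepsilon\le\delta\log K$. The mean value theorem and (A.5) give (a).

For (b), (A.6) and (A.7) at the radius $e^{-2}$ give $|F_4(y,e^{-2})/F_4(x,e^{-2})-1|\le240D\rho$. Apply (A.9) at $x$ and $y$, first with radius $e^{-2}$ and then with radius $r$. This shows that both $|\log(\gamma(y)/\gamma(x))|$ and $|\log(F_4(y,r)/F_4(x,r))|$ are at most

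$$480D\rho+128D\varepsilon\le500D\rho.$$

In particular $\gamma(y)\le2\gamma(x)$ and $|F_4(y,r)-F_4(x,r)|\le1000D\rho\,V_r(x)$. Taylor's formula, (A.6), and (A.3) now give

$$|b_r(x)\cdot(y-x)|\le1000D\rho r+28D\rho^2/r.$$

Since $r^2\le\varepsilon^{1/2}\le\rho$, this implies (A.8). ∎

**Lemma A.2.** Let $k\ge1$, $x\in G$, and $\rho\in I$. Let $Y\subseteq G\cap B(x,\rho)$ be a Borel set with $m(Y)\ge V_\rho(x)/2$. Then there is no subspace $L$ of dimension at most $k-1$ such that $\operatorname{dist}(y-x,L)\le\rho/K$ for all $y\in Y$.

*Proof.* The ball of radius $\rho$ in such a subspace can be covered by at most $(3K)^{k-1}$ balls of radius $\rho/K$. So $Y$ could be covered by that many balls of radius $4\rho/K$ centered in $Y$. By (A.2) and Lemma A.1(b), we would have

$$\tfrac14e^{-\nu}\le(3K)^{k-1}\cdot4e^{A+\nu}(4/K)^\nu.$$

This gives $K\le16e^A(12e^2)^\nu$, contrary to (3.1). ∎

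We next define decreasing sets of points whose neighbors are mostly well behaved. Let $G_0=G$, $\eta_0=\varepsilon^{1/4}$, and $\eta_j=K^{-2}$ for $j\ge1$. Set

$$G_{j+1}=\{x\in G_j\mid m(B(x,r)\setminus G_j)\le\eta_jV_r(x)\text{ for all }r\in I\}.$$

These sets are Borel, because by right continuity only countably many radii need be tested.

**Lemma A.3.** If $x\in G_{j+1}$ and $[K^{-10}t,t]\subseteq I$, then there are $y\in G_j\cap B(x,t)$ and $r\in[K^{-7}t,t]$ with $|b_r(y)|>K^{-10}$.

*Proof.* Suppose not. Write $S_r=S_r(x)$, and let $L_r$ be the span of the eigenvectors of $S_r$ whose eigenvalues lie within $1/K$ of 1.

Let $r\in[K^{-7}t,t]$, $\rho\in[K^{-5}r,r]$, and $y\in G_j\cap B(x,\rho)$. At both $x$ and $y$, the gradient of $F_4(\cdot,r)$ has length at most $K^{-10}r^{-1}V_{2r}(x)$. Taylor's formula for this gradient, with (A.5) and (A.6), gives

$$\frac{8F_3(x,r)}{r^2}\,|(S_r-\mathrm{Id})(y-x)|\le\Big(\frac{2K^{-10}}r+\frac{168\rho^2}{r^3}\Big)V_{2r}(x)\le\frac{170\rho^2}{r^3}\,V_{2r}(x).$$

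By (A.7), $|(S_r-\mathrm{Id})(y-x)|\le85D\rho^2/r$. Hence

$$\operatorname{dist}(y-x,L_r)\le K^2\rho^2/r.\tag{A.10}$$

Using Lemma A.1(a), choose $r_1\in[K^{-2}t,t]$ and then $r_2\in[K^{-5}r_1,K^{-3}r_1]$ so that the traces of $S_{r_1}$ and $S_{r_2}$ are within $\delta/2$ of $\nu$. Both traces then lie in $[k+\delta/2,\ k+1-\delta/2]$. Since $(k+1)(1-1/K)>k+1-\delta/2$ by (A.1), we must have $\dim L_{r_1}\le k$.

We estimate the trace of $S_{r_2}$ on the orthogonal complement of $L_{r_1}$. In (A.4), use (A.10) for the points of $G_j$, and note that the other points of $B(x,r_2)$ have mass at most $K^{-2}V_{r_2}(x)$. This trace is thus at most

$$\frac{6V_{r_2}(x)}{F_3(x,r_2)}\Big(\frac{K^4r_2^2}{r_1^2}+K^{-2}\Big)\le48DK^{-2}\le\frac1K.$$

By the variational principle for sums of eigenvalues, the eigenvalues of $S_{r_2}$ other than the $k$ largest have sum at most $1/K$.

If $\dim L_{r_2}\ge k$, the $k$ largest eigenvalues must therefore all lie within $1/K$ of 1. This would give $\operatorname{tr}S_{r_2}\le k+(k+1)/K<k+\delta/2$, which is false. Hence $k\ge1$ and $\dim L_{r_2}\le k-1$. But now (A.10), with $r=r_2$ and $\rho=K^{-3}r_2$, contradicts Lemma A.2 for $Y=G_j\cap B(x,\rho)$. ∎

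**Lemma A.4.** The set $G_{J+1}$ is empty.

*Proof.* Suppose $x_0\in G_{J+1}$. Put $t_i=\varepsilon^{1/4}K^{-31(i-1)}$, so that $t_{J+1}=\varepsilon^{1/2}$. For $i=1,\dots,J$ in turn, Lemma A.3 provides

$$x_i\in G_{J+1-i}\cap B(x_{i-1},t_i),\qquad r_i\in[K^{-7}t_i,t_i],\qquad|b_{r_i}(x_i)|>K^{-10}.$$

Let $x=x_J\in G_1$. We have $|x-x_i|\le2t_{i+1}\le2K^{-24}r_i$. By (A.6) and (A.3),

$$r_i\,|\nabla F_4(x,r_i)-\nabla F_4(x_i,r_i)|\le112DK^{-24}\,V_{r_i}(x_i)\le\tfrac12K^{-10}\,V_{r_i}(x_i).$$

Also $V_{r_i}(x)\le V_{2r_i}(x_i)\le DV_{r_i}(x_i)$. Hence $|b_{r_i}(x)|\ge K^{-10}/(2D)\ge K^{-11}$ for every $i$. Let $u_i$ be the unit vector in the direction of $b_{r_i}(x)$.

For $i<l$, take the inner product of $b_{r_i}(x)$ with the integral (A.4) defining $b_{r_l}(x)$. Use (A.8) on $G$, and use the definition of $G_1$ for the rest of the ball. Since $r_l/r_i\ge\varepsilon^{1/4}$, this gives

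$$|b_{r_i}(x)\cdot b_{r_l}(x)|\le8Kr_l/r_i+64\varepsilon^{1/4}\le9Kr_l/r_i.$$

Consequently $|u_i\cdot u_l|\le9K^{30-31(l-i)}$. In each row of the Gram matrix of $u_1,\dots,u_J$, the absolute values of the off-diagonal entries sum to at most $36/K$. All eigenvalues of this matrix are therefore at least $1/2$.

The $u_i$ are thus linearly independent, so $J\le N$ and $k\ge1$. The orthogonal complement $L$ of their span has dimension $N-J=k-1$. Put $\rho=t_{J+1}$. For $y\in G\cap B(x,\rho)$, (A.8) gives

$$|u_i\cdot(y-x)|\le K^{12}\rho^2/r_i\le\rho\,K^{19-31(J+1-i)}.$$

By the eigenvalue bound,

$$\operatorname{dist}(y-x,L)^2\le2\sum_{i=1}^J|u_i\cdot(y-x)|^2\le4\rho^2K^{-24}.$$

This contradicts Lemma A.2 for $Y=G\cap B(x,\rho)$. ∎

*Completion of the proof.* Suppose that $m(B(x_0,r)\setminus G)<\varepsilon V_r(x_0)$ for some $x_0\in G$ and $r\in[e^{-2},e^{-1}]$. For $0\le j\le J+1$ let $B_j=B(x_0,\,r-j\varepsilon^{1/4})$. All these balls have radius at least $e^{-3}$.

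Each point of $B_{j+1}\cap(G_j\setminus G_{j+1})$ is the center of a ball, with radius in $I$, in which the complement of $G_j$ carries more than the fraction $\eta_j$ of the mass. Every such ball is contained in $B_j$. The $5r$ covering theorem [11, Theorem 2.1] gives a disjoint subfamily whose fivefold enlargements cover all these points. By (A.3),

$$m\big(B_{j+1}\cap(G_j\setminus G_{j+1})\big)\le D\eta_j^{-1}\,m(B_j\setminus G_j).$$

Hence $m(B_{j+1}\setminus G_{j+1})\le K\eta_j^{-1}m(B_j\setminus G_j)$. Iterating from $j=0$ to $j=J$ and using Lemma A.4, we obtain

$$m(B_{J+1})\le K^{3J+1}\varepsilon^{3/4}\,V_r(x_0)=K^{1-90J}\,V_r(x_0).$$

On the other hand, (A.2) and (A.3) give $m(B_{J+1})\ge V_r(x_0)/D>0$. This contradiction proves Proposition 3.2. ∎
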